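# Finding Log-Concave Groups of Low-Rank Tasks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-task methods that learn one low dimensional representation per group of tasks must also find the groups. We show that, for log-concave groups, this takes time polynomial in the dimension and the number of groups jointly. Suppose that we observe independent regression vectors in $\mathbb R^P$. A fraction $\alpha$ of them follow a log-concave law on an $r$-dimensional subspace, and the others follow an arbitrary law. For every fixed $\delta>0$, our algorithm uses $\mathrm{poly}(P/\alpha)$ tasks and real-arithmetic operations. It returns $\mathrm{poly}(1/\alpha)$ subspaces of dimension at most $(1+\delta)r+\mathrm{polylog}(P/\alpha)$, one of which contains the hidden subspace with high probability. No assumption on angles or condition numbers is needed. As a consequence, $L$ equally likely log-concave groups of rank $r\ge\mathrm{polylog}\,L$, any two of which span at least $(1+\delta)r$ dimensions, are recovered exactly from $\lceil(1+\delta)r\rceil$ noiseless examples per task on shared Gaussian inputs. The list also lets a new task be learned at nearly the risk of an oracle that knows its subspace.**

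## I. Introduction

In multi-task learning (MTL), the regression vectors $w_1,\dots,w_T\in\mathbb R^P$ are often assumed to lie near one low dimensional subspace. A more flexible model has $L$ unknown groups of tasks, each with its own subspace of dimension $r$. Frecon, Salzo and Pontil [1] fit this model by applying the trace norm within each group and tuning the partition by bilevel optimization, following the alternating scheme of [2]. Both problems are nonconvex. The analysis of [1] concerns the approximation of the bilevel objective, and leaves group recovery and learning bounds open.

The underlying question is whether any efficient method can find the groups when there are many of them and their subspaces are in arbitrary position. It is already difficult when the vectors $w_t$ are known. Take $L=r$ Gaussian groups in $\mathbb R^{2r}$ whose subspaces meet pairwise only at the origin. The partition is then identifiable, yet to our knowledge no published method finds it in polynomial time without further assumptions. We give one that does.

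**Related Work.** Grouping tasks by their subspaces is a form of subspace clustering, as noted in [3]. Guarantees for convex methods require independent subspaces, which forces $P\ge Lr$, or conditions on the angles between subspaces and on the spread of the points [4], [5]. Algebraic methods avoid angle conditions but use polynomials of degree $L$, at a cost exponential in $L$ [6], [7]. Lower degrees suffice for nondegenerate or randomly perturbed arrangements [8].

A second line of work recovers one subspace that contains a fraction $\alpha$ of the data. Hardt and Moitra [9] treat $\alpha>r/P$ in general position, and give evidence of hardness below this threshold for worst-case inliers. Smaller $\alpha$ can be handled when the outliers are randomly perturbed [10].

The closest results allow arbitrary outliers and return a list [11], [12], [13]. For isotropic, certifiably hypercontractive inliers, Bakshi and Kothari [12] estimate the projector in polynomial time with Frobenius error $O(1/\alpha)$. This carries no information once $1/\alpha\ge\sqrt r$. Their algorithm for arbitrarily small error takes time at least $P^{\mathrm{poly}(1/\alpha)}$. The covariance estimator of [13] has relative Frobenius error $\mathrm{poly}(1/\alpha)$. These works allow adaptively chosen outliers and return shorter lists than ours. Our outliers are independent draws from an arbitrary law, and our polynomial-time guarantee is informative as soon as $r\ge\mathrm{polylog}(P/\alpha)$.

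**Contributions and Outline.** Our main result, Theorem II.1, is a polynomial-time algorithm that covers a hidden log-concave group of rank $r$ by a subspace of dimension $(1+\delta)r+\mathrm{polylog}(P/\alpha)$. The proof rests on two ideas.

First, the algorithm may discard most of the group, provided that it cuts along slabs and half-spaces. The surviving part is then still log-concave. Whenever a projection of the data is heavy-tailed, such a cut raises the proportion of the group enough to pay for the loss.

Second, when no useful cut remains, the inner product between a member of the group and a data point has Gaussian tails with an almost sharp constant. This is impossible if the data span many more than $r$ dimensions.

Several tools come from earlier work. The tree of overlapping subsets and our quadratic cut follow the multifilter of [14], [15]. Deleting points of high leverage follows [16]. Gaussian approximation through Poincaré inequalities is in the spirit of [17], and [18] studies it for inner products of log-concave vectors. The moment lower bound is Sidelnikov's [19].

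Sections II-A to II-C present the problem and the algorithm, and Section II-D proves the theorem. Section III derives exact group recovery and a learning bound. These results concern a new algorithm, not the bilevel scheme of [1]. The exponents are large and we have not optimized them.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\#S$ for cardinality and $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms, $M^+$ is the pseudoinverse, and $\lambda_i(M)$ is the $i$-th largest eigenvalue. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. The law $\nu$ conditioned on a set $A$ is $\nu_A$. A *quadric set* is a set $\{q>0\}$ or $\{q\ge0\}$, where $q$ is a polynomial of degree at most two. The letters $C,c$ denote positive absolute constants. Running times refer to real arithmetic, with exponentials and symmetric eigendecompositions available at polynomial cost.

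## II. Group Recovery via Convex Cuts

### A. Framework

**Problem II.1** (Hidden group)**.** *Let $\alpha\in(0,1/2]$ and $r\ge1$ be given. We observe independent vectors $w_1,\dots,w_T\in\mathbb R^P$ with law*

$$\mu=\alpha\nu+(1-\alpha)\nu',$$

*where $\nu$ is log-concave, possibly degenerate, and $\nu'$ is arbitrary. Set $\Sigma=\mathbb E_\nu ww^\top$ and*

$$\varepsilon^2=\min_{\dim H\le r}\mathbb E_\nu\,\mathrm{dist}(w,H)^2=\sum_{i>r}\lambda_i(\Sigma).$$

*Find a short list of subspaces of dimension close to $r$, one of which approximates $\nu$.*

Tasks drawn from $\nu$ are called *inliers*, and $H$ denotes a minimizer above. A mixture of log-concave groups with weights at least $\alpha$ is an instance of Problem II.1 for every group at once.

Log-concavity is preserved by linear maps and by conditioning on convex sets. A log-concave law has a density on the affine hull of its support, so it gives mass $0$ or $1$ to every subspace. We also use the following known inequalities.

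**Lemma II.1.** *Let $x\in\mathbb R^d$ be log-concave, let $K=\mathbb E xx^\top$, and let $\psi$ be a seminorm.*

*(i) ([20], [21]) For $u>0$ and $s\ge1$, $\;\mathbb P(\psi(x)>su)\le\mathbb P(\psi(x)>u)^{(s+1)/2}$.*

*(ii) ([22, Section 2.4]) For $q\ge1$, $\;\|\psi(x)\|_{2q}\le C\|\psi(x)\|_q$. For $u>0$, $\;\mathbb P(\psi(x)<u\|\psi(x)\|_2)\le Cu$.*

*(iii) ([23], after an affine change of variables) For smooth $f$,*

$$\mathrm{Var}\,f(x)\le C\log(2d)\,\mathbb E\langle K\nabla f(x),\nabla f(x)\rangle.$$

*Consequently, a $1$-Lipschitz function of $x$ deviates from its mean by more than $u\sqrt{\|K\|\log(2d)}$ with probability at most $Ce^{-cu}$.*

Fix $\delta\in(0,1]$. Our parameters are

$$\begin{aligned}
&\eta=\delta/20,\qquad \Gamma=12\alpha^{-3}e^{2/\eta},\qquad k=\lceil\eta^{-1}\log(4\Gamma)\rceil,\qquad \ell=\lceil C_1(k+\log P)\rceil,\\
&\beta=e^{-\ell},\qquad R=\beta^{-1/100},\qquad J=\lfloor\beta^{-2}\rfloor,\qquad N=\lceil\beta^{-16}\rceil,\\
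&p=\lceil(1+\delta)r\rceil+\ell^{C_2},\qquad \Delta=\ell^5p^{1/4},
\end{aligned}\tag{1}$$

where $C_1,C_2$ are large absolute integers. If $p\ge P$ we return $\mathbb R^P$, so assume $p<P$.

We write $u\lesssim v$ when $u\le\ell^{C}v$, with $C$ independent of $C_1$ and $C_2$. The two constants have the following roles.

- For large $C_1$, $R$ exceeds any fixed product of powers of $P$, $\ell$, $1/\alpha$, $\Gamma$ and $e^k$.
- For large $C_2$, each bound $u\lesssim p^{-1/16}$ obtained below implies $u\le1/\ell\le\eta/2$.

### B. Two kinds of cuts

The first $N$ tasks form the main sample. For $S\subset[N]$, let $\hat{\mathbb P}$ and $\hat{\mathbb E}$ refer to a uniformly chosen $t\in S$, and set

$$G_S=\frac1N\sum_{t\in S}w_tw_t^\top,\qquad \hat\Sigma_S=\hat{\mathbb E}\,ww^\top\succeq G_S .$$

We call $S$ *trimmed* if $w_t^\top G_S^+w_t\le R$ for all $t\in S$.

Suppose that $S$ is trimmed and $\operatorname{rank}\hat\Sigma_S\ge p$. Let $B\in\mathbb R^{p\times P}$ have rows $\lambda_i(\hat\Sigma_S)^{-1/2}u_i^\top$, where $u_1,\dots,u_p$ are leading orthonormal eigenvectors of $\hat\Sigma_S$. The whitened points $z_t=Bw_t$ satisfy

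$$\hat{\mathbb E}\,zz^\top=\mathrm{Id}_p,\qquad |z_t|^2\le R. \tag{2}$$

**Definition II.1** (Linear cut)**.** For a unit vector $v\in\mathbb R^p$, let $\tau(u)=\hat{\mathbb P}(|\langle v,z\rangle|>u)$. We say that $v$ admits a linear cut if, for some $u>0$,

$$\tau(u)\le1/100\quad\text{and}\quad\tau(15u)\ge\max\{\beta,\tau(u)^4\}.$$

The three *children* are the parts of $S$ where $|\langle v,z\rangle|\le15u$, where $\langle v,z\rangle>u$, and where $\langle v,z\rangle<-u$.

**Definition II.2** (Quadratic cut)**.** For an orthogonal projector $Q$ on $\mathbb R^p$, let $f(z)$ be $|Qz|$ or $-|Qz|$, and let $\tau(u)=\hat{\mathbb P}(f(z)>u)$. We say that $Q$ admits a quadratic cut if, for one of the two signs and some $u\in\mathbb R$,

$$\tau(u)\le1/2\quad\text{and}\quad\tau(u+\Delta)\ge\max\{\beta,\tau(u)^4\}.$$

The two children are the parts of $S$ where $f(z)\le u+\Delta$ and where $f(z)>u$.

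Both conditions can be checked by sorting. For either cut, the definition implies that the children $S'$ satisfy

$$\#S'\le(1-\beta)\#S,\qquad\sum_{S'}(\#S')^4\le(\#S)^4. \tag{3}$$

**Lemma II.2** (Absence of cuts)**.** *Let $\tilde{\mathbb E}$ be the expectation under any probability on $S$ whose density with respect to $\hat{\mathbb P}$ is at most $2R^2$.*

*(i) If $v$ admits no linear cut, then $\hat{\mathbb P}(|\langle v,z\rangle|>10\ell^2)\le\beta$ and $\tilde{\mathbb E}\langle v,z\rangle^2\lesssim1$.*

*(ii) If $Q$ admits no quadratic cut, then each of the two events $\pm(|Qz|-\sqrt{\operatorname{tr}Q})>3\ell\Delta$ has $\hat{\mathbb P}$-probability at most $\beta$, and $\big|\tilde{\mathbb E}|Qz|^2-\operatorname{tr}Q\big|\lesssim p^{3/4}$.*

*Proof.* (i) By (2), $\tau(10)\le1/100$. Since there is no cut, induction gives $\tau(10\cdot15^i)\le\max\{\beta,100^{-4^i}\}$. For $i=\lfloor\log_4\ell\rfloor$ we have $15^i\le\ell^2$ and $100^{-4^i}\le\beta$, which proves the first claim. It follows that $\tilde{\mathbb E}\langle v,z\rangle^2\le100\ell^4+2\beta R^3$.

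(ii) Let $b\in[0,\sqrt R]$ be a median of $|Qz|$. The same induction bounds the probability of each event $\pm(|Qz|-b)>i\Delta$ by $\max\{\beta,2^{-4^i}\}$, which equals $\beta$ for $i=\ell$. Hence, under both $\hat{\mathbb E}$ and $\tilde{\mathbb E}$, the $L^2$ norm of $|Qz|-b$ is at most $\ell\Delta+\sqrt{4\beta R^3}\le2\ell\Delta$. Since $\hat{\mathbb E}|Qz|^2=\operatorname{tr}Q\le p$, both $\sqrt{\operatorname{tr}Q}$ and $(\tilde{\mathbb E}|Qz|^2)^{1/2}$ are within $2\ell\Delta$ of $b$. The two claims follow. □

### C. Search for cuts

Candidate cuts are computed from fresh tasks, which we call *anchors*. An anchor reweights $S$ in favor of the points correlated with it. Let $a=1-3\eta$ and

$$g(u)=\frac1{R^{-1}+e^{-au^2/2}},\qquad \omega(u)=\frac{d}{du}\big(ug(u)\big).$$

Thus $g$ is a smooth truncation of $e^{au^2/2}$ at level $R$. With $s=1-g/R$, we have $g'=ausg$ and $\omega=g\,(1+au^2s)$. Since $0\le s\le\min\{1,Re^{-au^2/2}\}$, we have $|u|^is\lesssim1$ for $i\le3$. Therefore

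$$\tfrac12\le g\le R,\qquad g\le\omega\le R^2,\qquad \omega\le(1+au^2)g,\qquad|\omega'|\lesssim\omega. \tag{4}$$

For $x\in\mathbb R^p$, set

$$\xi=\frac{\langle x,z\rangle}{\sqrt p},\qquad m(x)=\hat{\mathbb E}\,\omega(\xi),\qquad M(x)=\frac{\hat{\mathbb E}[\omega(\xi)zz^\top]}{m(x)}. \tag{5}$$

The density $\omega(\xi)/m(x)$ is at most $2R^2$, so Lemma II.2 applies to it.

An anchor $w$, with $x=Bw$, *proposes* two directions: $x/|x|$ (if $x\neq0$) and a leading eigenvector of $M(x)$. It also proposes the two projectors onto the positive and the negative eigenspaces of $M(x)-\mathrm{Id}_p$.

---

**Algorithm 1** Group recovery by cuts

**Require:** $r,\alpha,\delta$; a main sample of $N$ tasks; batches $0,\dots,J-1$ of $N$ anchors each.

Start from $S=[N]$ at depth $0$. Process a node $S$ at depth $j$ as follows.

1. While some $t\in S$ has $w_t^\top G_S^+w_t>R$, delete it and update $G_S$.
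2. If $\#S<\alpha^3N/8$, discard the node.
3. Otherwise, if $\operatorname{rank}\hat\Sigma_S<p$, add the range of $\hat\Sigma_S$ to the list.
4. Otherwise, test the coordinate vectors of $\mathbb R^p$ and the directions proposed by batch $j$. If one admits a linear cut, make one such cut and process its children.
5. Otherwise, test $\mathrm{Id}_p$ and the projectors proposed by batch $j$. If one admits a quadratic cut, make one such cut and process its children.
6. Otherwise, add $\operatorname{span}(u_1,\dots,u_p)$ to the list.

**Ensure:** A list $\mathcal V$ of subspaces.

---

By (3), a node that passes Step 2 has depth at most $\beta^{-1}\log(8/\alpha^3)\le J-1$, so the batches suffice.

### D. Recovery guarantees

**Theorem II.1.** *Consider Problem II.1 and let $\delta\in(0,1]$. The number of tasks and of operations used by Algorithm 1 is at most*

$$P^{C}\,\alpha^{-C/\delta}\,e^{C/\delta^2}.$$

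*It returns at most $(2/\alpha)^{12}$ subspaces, each of dimension at most*

$$p\le(1+\delta)r+\big(C\delta^{-1}\log(P/\alpha)\big)^{C}.$$

*With probability at least $1-\alpha/100$, some $V\in\mathcal V$ satisfies*

$$\mathbb E_\nu\,\mathrm{dist}(w,V)^2\le C\delta^{-1}\alpha^{-9}\varepsilon^2. \tag{6}$$

*In particular, if $\nu$ is supported on a subspace of dimension at most $r$, then $V$ contains its support.*

The proof follows one branch of the tree. We begin with the sampling event that it needs.

Intersections of at most $J+2$ quadric sets form a class of VC dimension $O(P^2J\log J)\le\beta^{-3}$. By the Vapnik–Chervonenkis inequality, with probability at least $1-\beta$, every set $E$ in this class satisfies

$$\Big|\tfrac1N\#\{\text{inliers }t\le N:\ w_t\in E\}-\alpha\nu(E)\Big|\le\beta^6. \tag{7}$$

Moreover, almost surely all inliers lie in the range of $\Sigma$. The four lemmas below assume both properties.

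Let $\mathcal E=\{w:w^\top\Sigma^+w\le\sqrt R\}$. Markov's inequality gives $\nu(w^\top\Sigma^+w>2P)\le1/2$. Lemma II.1(i) with $s=20\ell$ then gives $\nu(\mathcal E^c)\le\beta^6$.

**Definition II.3** (Faithful node)**.** A node $S$ at depth $j\le J$ is *faithful* if there is an intersection $A\subset\mathbb R^P$ of at most $j$ slabs and half-spaces such that

- (F1) $\nu(A)\ge\alpha^2/4$;
- (F2) $\#S/N\le\nu(A)^{3/2}$;
- (F3) at most $2j\beta^6N$ inliers $t\le N$ with $w_t\in A\cap\mathcal E$ are missing from $S$.

The root is faithful, with $A=\mathbb R^P$. Condition (F3) and (7) alone imply that, for every quadric set $E$,

$$\tfrac1N\#\{t\in S:w_t\in E\}\ge\alpha\nu(A\cap E)-\beta^3. \tag{8}$$

**Lemma II.3** (Trimming and linear cuts)**.** *Let $S$ be faithful.*

*(i) We have $\#S\ge\alpha^3N/8$, and every quadric set $E$ satisfies*

$$\nu_A(E)\le4\alpha^{-3}\big(\hat{\mathbb P}(w\in E)+\beta^3\big). \tag{9}$$

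*(ii) We have $\Sigma\preceq C\alpha^{-7}G_S$, and $S$ remains faithful throughout Step 1.*

*(iii) Every linear cut of $S$ has a faithful child.*

*Proof.* Part (i) follows from (8) and (F1).

(ii) Let $v^\top\Sigma v=1$. By Lemma II.1(ii), for small enough $c$ the set $E=\{|\langle v,w\rangle|\ge c\alpha^2\}$ has $\nu(E^c)\le\alpha^2/8$. By (8) and (F1), it contains at least $\alpha^3N/16$ points of $S$. Hence $v^\top G_Sv\ge c^2\alpha^7/16$, which proves the matrix inequality.

An inlier $w\in\mathcal E$ therefore satisfies $ww^\top\preceq\sqrt R\,\Sigma\preceq R\,G_S$, so it cannot be deleted. Thus each single deletion preserves faithfulness, and the argument repeats.

(iii) Let the cut be given by $v$ and $u$, and set $q=\nu_A(|\langle v,Bw\rangle|>u)$. Since $A$ is convex, Lemma II.1(i) gives $\nu_A(|\langle v,Bw\rangle|>15u)\le q^8$. We claim that one of the three regions of the cut, say $E$, and the corresponding child $S'$ satisfy

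$$\nu_A(E)^{3/2}\ge\#S'/\#S\quad\text{and}\quad\nu_A(E)\ge\beta. \tag{10}$$

If $q^8\le\frac23\tau(15u)$, take the slab. Indeed,

$$\nu_A(E)^{3/2}\ge1-\tfrac32q^8\ge1-\tau(15u)\ge0.99 .$$

Otherwise $q^8>\frac23\tau(u)^4$, so $q>0.95\,\tau(u)^{1/2}$. Take the half-space of larger $\nu_A$-mass. Since $\tau(u)^{1/4}\le100^{-1/4}<0.32$,

$$\nu_A(E)^{3/2}\ge(q/2)^{3/2}\ge0.32\,\tau(u)^{3/4}\ge\tau(u)\ge\beta .$$

This proves (10).

Let $A'=A\cap E$. The pair $(S',A')$ inherits (F3), and (10) gives (F2). Also $\nu(A')\ge\beta\alpha^2/4$, so (8) yields

$$\nu(A')^{3/2}\ge\#S'/N\ge\alpha\nu(A')-\beta^3\ge\alpha\nu(A')/2 .$$

Hence $\nu(A')\ge\alpha^2/4$, which is (F1). □

In the next three lemmas, $S$ is faithful and trimmed, and $\operatorname{rank}\hat\Sigma_S\ge p$. We keep $S$ fixed and let $\mathbb E$ refer to the log-concave vector

$$x=Bw,\quad w\sim\nu_A,\qquad\text{with}\quad K=\mathbb E\,xx^\top .$$

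Let $\mathcal B_1\subset\mathbb R^P$ be the set of anchors that propose a direction admitting a linear cut. Let $\mathcal B_2$ be the set of those that propose a projector admitting a quadratic cut.

**Lemma II.4** (Quadratic cuts)**.** *Suppose that no coordinate vector admits a linear cut and that $\nu_A(\mathcal B_1)\le\beta$. Then*

$$\operatorname{tr}K\le C\ell^4p,\qquad\|K\|\le\|K\|_F\le C\ell^4\sqrt p, \tag{11}$$

*and every quadratic cut of $S$ has a faithful child.*

*Proof.* If a unit vector $v$ admits no linear cut, Lemma II.2(i) and (9) give $\mathbb P(|\langle v,x\rangle|>10\ell^2)\le1/2$. By Lemma II.1(i), $v^\top Kv\le C\ell^4$. Summing over the coordinate vectors bounds $\operatorname{tr}K$.

For $w\notin\mathcal B_1$, the same bound gives $x^\top Kx\le C\ell^4|x|^2$. On $\mathcal B_1$ we use the Cauchy–Schwarz inequality and Lemma II.1(ii). This gives

$$\|K\|_F^2=\mathbb E\,x^\top Kx\le C\ell^4\operatorname{tr}K+C\sqrt\beta\,\|K\|_F^2,$$

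which proves (11).

Now consider a quadratic cut given by $f$ and $u$. The function $f$ is $1$-Lipschitz, and $\|K\|\log(2p)\le\ell^6\sqrt p$. By Lemma II.1(iii),

$$\mathbb P\big(|f(x)-\mathbb Ef(x)|>\Delta/2\big)\le Ce^{-c\ell^2}\le\beta^6 .$$

Take the child $\{f\le u+\Delta\}$ if $\mathbb Ef(x)\le u+\Delta/2$, and the child $\{f>u\}$ otherwise. The excluded region is a quadric set of $\nu_A$-mass at most $\beta^6$. By (7), at most $2\beta^6N$ further inliers in $A$ are lost. The child is therefore faithful, with the same set $A$. □

The next lemma describes a node at which the algorithm finds no cut.

**Lemma II.5** (Gaussian tails)**.** *In addition to the hypotheses of Lemma II.4, suppose that $\mathrm{Id}_p$ admits no quadratic cut and that $\nu_A(\mathcal B_2)\le\beta$. Then*

$$\mathbb E|x|^2\ge(1-2\eta)p\qquad\text{and}\qquad\mathbb E\hat{\mathbb E}\,g(\xi)\le2e^{2/\eta}.$$

*Proof.* Call a draw *regular* if $w\notin\mathcal B_1\cup\mathcal B_2$ and $\big||x|^2-p\big|\le\eta p$. The last condition holds whenever $\big||x|-\sqrt p\big|\le3\ell\Delta$. By Lemma II.2(ii) with $Q=\mathrm{Id}_p$, and by (9), irregular draws have probability at most $2\beta+16\alpha^{-3}\beta\le\sqrt\beta$. The first claim follows.

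Let $D=M(x)-\mathrm{Id}_p$. For a regular draw, apply Lemma II.2 to the proposed eigenvector and to the two proposed projectors. This gives $\|M(x)\|\lesssim1$ and $\|D\|_{\rm tr}\lesssim p^{3/4}$. By (11),

$$\operatorname{tr}(DKD)\le\|D^2\|_F\|K\|_F\le\|D\|^{3/2}\|D\|_{\rm tr}^{1/2}\|K\|_F\lesssim p^{7/8}. \tag{12}$$

Consider the smooth vector field

$$F(x)=\sqrt p\;\hat{\mathbb E}[\xi g(\xi)z]-m(x)\,x .$$

Its inner product with $x$ and its Jacobian are

$$\langle x,F(x)\rangle=p\,\hat{\mathbb E}[\xi^2g(\xi)]-m(x)|x|^2,\qquad\nabla F=mD-x\,\nabla m^\top . \tag{13}$$

We will show that $\mathbb E\langle x,F(x)\rangle$ is small. This is an approximate Gaussian integration by parts formula for $\xi$.

We have $\nabla m=\hat{\mathbb E}[\omega'(\xi)z]/\sqrt p$. By (4) and the Cauchy–Schwarz inequality with weight $\omega(\xi)$, every $x$ satisfies

$$|\nabla m|\lesssim m\,\|M\|^{1/2}/\sqrt p,\qquad|F|\le m\,(\|M\|+1)\,|x| .$$

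Together with (11)–(13), this shows that regular draws satisfy

$$\langle K\nabla m,\nabla m\rangle\lesssim p^{-1/2}m^2,\qquad\|\nabla F\,K^{1/2}\|_F^2\lesssim p^{7/8}m^2,\qquad|F|\lesssim p^{1/2}m . \tag{14}$$

For an arbitrary draw, we still have $m\le R^2$, $\|M\|\le R$ and $\operatorname{tr}K\le R$. So the three left-hand sides in (14), as well as $m|x|^2$, are at most $R^8(1+|x|^2)$. By Lemma II.1(ii) and (11), $\|1+|x|^2\|_2\le R$. Irregular draws thus contribute at most $R^9\beta^{1/4}\le1/R$ to each of the four expectations. Since $m\ge1/2$ and $R\ge p$, the bounds (14) hold in expectation over all draws.

Lemma II.1(iii) applied to $m$ gives $\mathrm{Var}\,m\lesssim p^{-1/2}\mathbb Em^2$, and hence $\mathbb Em^2\le2(\mathbb Em)^2$. Applied to each coordinate of $F$, it then gives

$$\mathbb E|F-\mathbb EF|^2\lesssim p^{7/8}(\mathbb Em)^2 .$$

Since $|\mathbb Ex|^2\le\|K\|$, we obtain

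$$\mathbb E\langle x,F\rangle\le(\operatorname{tr}K)^{1/2}\big(\mathbb E|F-\mathbb EF|^2\big)^{1/2}+\|K\|^{1/2}\,\mathbb E|F|\lesssim p^{15/16}\,\mathbb Em .$$

So $\mathbb E\langle x,F\rangle\le\frac12\eta p\,\mathbb Em$. Also $\mathbb E[m|x|^2]\le(1+\eta)p\,\mathbb Em+1/R$. Substituting in (13) and using (4),

$$\mathbb E\hat{\mathbb E}[\xi^2g(\xi)]\le(1+2\eta)\,\mathbb Em\le(1+2\eta)\Big(\mathbb E\hat{\mathbb E}\,g(\xi)+a\,\mathbb E\hat{\mathbb E}[\xi^2g(\xi)]\Big).$$

As $(1+2\eta)a\le1-\eta$, this gives $\mathbb E\hat{\mathbb E}[\xi^2g(\xi)]\le(2/\eta)\,\mathbb E\hat{\mathbb E}\,g(\xi)$. Therefore the event $\xi^2>4/\eta$ carries at most half of $\mathbb E\hat{\mathbb E}\,g(\xi)$. Outside this event $g(\xi)\le e^{2/\eta}$, which proves the second claim. □

**Lemma II.6** (Dimension count)**.** *Under the hypotheses of Lemma II.5,*

$$\lambda_p(\hat\Sigma_S)\le\frac{4\varepsilon^2}{\alpha^2\eta p}.$$

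*Proof.* Let $x'=Bw'$ be an independent copy of $x$, and let $\zeta=\langle x,x'\rangle/\sqrt p$. We bound $\mathbb E\zeta^{2k}$ from both sides.

*Upper bound.* For fixed $x$, the superlevel sets of $w'\mapsto g(\zeta)$ are quadric sets. Integrating (9) over the levels in $[0,R]$ and using Lemma II.5,

$$\mathbb E\,g(\zeta)\le4\alpha^{-3}\big(2e^{2/\eta}+R\beta^3\big)\le\Gamma .$$

On the event $\mathcal L=\{e^{a\zeta^2/2}>R\}$ we have $g(\zeta)\ge R/2$, so $\mathbb P(\mathcal L)\le2\Gamma/R$.

Apply Lemma II.1(ii) first in $x'$, and then to the seminorm $x\mapsto\|\langle x,x'\rangle\|_{L^{2k}(x')}$. This gives $\|\zeta\|_{4k}\le C\|\zeta\|_{2k}$. Hence

$$\mathbb E[\zeta^{2k}\mathbf 1_{\mathcal L}]\le C^{2k}\sqrt{2\Gamma/R}\;\mathbb E\zeta^{2k}\le\tfrac12\mathbb E\zeta^{2k}.$$

Outside $\mathcal L$ we have $e^{a\zeta^2/2}\le2g(\zeta)$. Since $u^{2k}\le(2k/(ae))^ke^{au^2/2}$ for all $u$, we conclude that

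$$\mathbb E\zeta^{2k}\le4\Gamma\Big(\frac{2k}{ae}\Big)^k\le\Big(\frac{2k}{e}\cdot\frac{e^\eta}{a}\Big)^k. \tag{15}$$

*Lower bound.* Let $y$ be the orthogonal projection of $x$ onto $BH$, a space of dimension at most $r$. Suppose, for a contradiction, that $\mathbb E|y|^2\ge ap$. Let $\gamma$ be a standard Gaussian vector in $BH$. Orthogonal projection does not increase the Euclidean norm of a tensor, so

$$\mathbb E\langle x,x'\rangle^{2k}=|\mathbb Ex^{\otimes2k}|^2\ge|\mathbb Ey^{\otimes2k}|^2\ge\frac{\langle\mathbb Ey^{\otimes2k},\mathbb E\gamma^{\otimes2k}\rangle^2}{|\mathbb E\gamma^{\otimes2k}|^2}=(2k-1)!!\,\frac{(\mathbb E|y|^{2k})^2}{\mathbb E|\gamma|^{2k}} .$$

We have $(2k-1)!!\ge(2k/e)^k$, $\;\mathbb E|\gamma|^{2k}\le(r+2k)^k$ and $\mathbb E|y|^{2k}\ge(ap)^k$. Thus

$$\mathbb E\zeta^{2k}\ge\Big(\frac{2k}{e}\cdot\frac{a^2p}{r+2k}\Big)^k .$$

Comparing with (15),

$$p\le e^\eta a^{-3}(r+2k)\le\frac{r+2k}{1-10\eta}\le(1+\delta)(r+2k),$$

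which contradicts (1). Hence $\mathbb E|y|^2<(1-3\eta)p$.

By Lemma II.5 and (F1),

$$\eta p\le\mathbb E|x-y|^2\le\|B\|^2\,\mathbb E_{\nu_A}\mathrm{dist}(w,H)^2\le\frac{4\varepsilon^2}{\alpha^2\lambda_p(\hat\Sigma_S)} .$$

This is the claim. □

*Proof of Theorem II.1.* By (3), the numbers $(\#S/N)^4$ sum to at most one over any family of nodes in which none descends from another. Nodes that pass Step 2 have $\#S/N\ge\alpha^3/8$. So there are at most $(2/\alpha)^{12}$ outputs, and at most that many such nodes at each depth. The number of tasks and operations is therefore $e^{O(\ell)}$. The stated bounds on the cost and on $p$ follow from (1).

Assume (7). Starting at the root, follow a faithful child, chosen by a fixed rule, for as long as one exists. The node reached at depth $j$ and its set $A$ are independent of batch $j$. If $\nu_A(\mathcal B_i)>\beta$, then $\mu(\mathcal B_i)\ge\alpha^3\beta/4\ge\beta^2$, and batch $j$ misses $\mathcal B_i$ with probability at most $e^{-N\beta^2}$. We exclude these $2J$ events. The total failure probability is at most $2\beta\le\alpha/100$.

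By Lemma II.3, a node on this branch stays faithful in Step 1, is not discarded, and has a faithful child after a linear cut. If it reaches Step 5, batch $j$ has missed $\mathcal B_1$. Then Lemma II.4 applies, and a quadratic cut also has a faithful child. The branch therefore ends at a faithful node $S$ that outputs a subspace $V$. At this node $\Sigma\preceq C\alpha^{-7}\hat\Sigma_S$.

If $V$ is output in Step 3, it contains the range of $\Sigma$, and (6) holds.

If $V$ is output in Step 6, Lemma II.6 applies. Let $\Sigma'$ be the compression of $\Sigma$ to $V^\perp$. Then $\|\Sigma'\|\le C\alpha^{-7}\lambda_p(\hat\Sigma_S)$, and $\lambda_i(\Sigma')\le\lambda_i(\Sigma)$ by interlacing. Hence

$$\mathbb E_\nu\,\mathrm{dist}(w,V)^2=\operatorname{tr}\Sigma'\le Cr\alpha^{-7}\lambda_p(\hat\Sigma_S)+\varepsilon^2\le C\delta^{-1}\alpha^{-9}\varepsilon^2 .$$

This proves (6). □

**Remark II.1** (Estimated regression vectors)**.** Suppose that we observe $w_t+e_t$, where the errors $e_t$ are independent of the tasks and i.i.d. centered Gaussian. This is the case for least squares on a common design of full column rank with Gaussian noise. The inliers remain log-concave, so (6) holds with $\varepsilon^2+\mathbb E|e_t|^2$ in place of $\varepsilon^2$.

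## III. Consequences for Multi-Task Learning

### A. Exact recovery of the groups

When the tasks share their inputs and the labels are noiseless, the regression vectors need not be observed.

**Corollary III.1.** *Let $\delta\in(0,1]$ and $n=\lceil(1+\delta)r\rceil$. Let the tasks be drawn independently from a mixture of $L\ge2$ log-concave laws with weights at least $\alpha$, whose supports span subspaces $H_1,\dots,H_L$. Suppose that*

$$\dim H_l\le r,\qquad\dim(H_l+H_{l'})\ge n\quad(l\ne l'),\qquad r\ge\big(C\delta^{-1}\log(1/\alpha)\big)^{C}.$$

*Let $X\in\mathbb R^{n\times P}$ have independent standard Gaussian entries, independent of the tasks, and observe only $y_t=Xw_t$. Then, for $T\ge r^C\alpha^{-C/\delta}e^{C/\delta^2}$, the partition of all $T$ tasks is recovered exactly in $\mathrm{poly}(T)$ operations, with probability at least $0.9$.*

*Proof.* Almost surely $XH_l+XH_{l'}=\mathbb R^n$ for all $l\ne l'$. Condition on such an $X$. The vectors $y_t$ then follow a mixture of log-concave laws that span the spaces $XH_l$.

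Run Algorithm 1 in $\mathbb R^n$ with $\delta/2$ in place of $\delta$. The assumption on $r$ ensures that $p<n$. Since $L\le1/\alpha$, with probability at least $0.99$ every $XH_l$ lies in some $V\in\mathcal V$. No $V$ contains two of them, because $\dim V<n$.

Take $\lceil100r/\alpha^2\rceil$ unused tasks. By Chebyshev's inequality, with probability at least $0.96$ they include $r$ members of every group. Recall that a log-concave law gives mass $0$ or $1$ to a subspace. So, almost surely, the unused tasks of group $l$ span $XH_l$, and each of them lies in $V\in\mathcal V$ exactly when $XH_l\subset V$.

For each $V$, form the span of the unused $y_t$ that lie in $V$. The nonzero spans are exactly $XH_1,\dots,XH_L$. Almost surely, each of the $T$ tasks lies in the space of its own group and in no other. □

The output is the binary group matrix $\theta$ sought in [1]. The number of tasks does not depend on $P$, on the angles between the subspaces, or on the covariances within the groups. Two groups of rank $r$ may share up to $(1-\delta)r$ dimensions. For $n\le r$, the space $XH_l$ of a rank-$r$ group is all of $\mathbb R^n$. So $n$ is within a factor $1+\delta$ of the point where the subspace structure disappears from the labels.

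### B. A learning bound for new tasks

Consider a new task $w\sim\nu$ with an arbitrary fixed design $X\in\mathbb R^{n\times P}$ and labels $y\sim\mathcal N(Xw,\sigma^2\mathrm{Id}_n)$, where $\sigma>0$ is known. For $V\in\mathcal V$, let $\hat w_V$ be a least squares solution in $V$. Let $\hat w$ be the average of the $\hat w_V$ with weights proportional to

$$\exp\Big(-\frac{|y-X\hat w_V|^2+2\sigma^2\dim XV}{4\sigma^2}\Big).$$

**Corollary III.2.** *Let $\mathcal V$ be computed from source tasks observed as in Problem II.1. On the event of Theorem II.1,*

$$\frac1n\,\mathbb E|X(\hat w-w)|^2\le\frac{\sigma^2}{n}\Big((1+\delta)r+\big(C\delta^{-1}\log(P/\alpha)\big)^C\Big)+\frac{C\|X\|^2}{n\,\delta\,\alpha^{9}}\,\varepsilon^2,$$

*where the expectation is over the new task and its noise.*

*Proof.* Leung and Barron [24] show that, for fixed $w$, this average satisfies

$$\mathbb E|X(\hat w-w)|^2\le\min_{V\in\mathcal V}\big\{\mathrm{dist}(Xw,XV)^2+\sigma^2\dim XV\big\}+4\sigma^2\log\#\mathcal V .$$

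Take $V$ as in (6), average over $w$, and use $\#\mathcal V\le(2/\alpha)^{12}$. □

When $\varepsilon=0$ and $X$ has rank $r$ on $H$, least squares on the true subspace has risk $\sigma^2r/n$. The corollary matches this up to the factor $1+\delta$ and an additive term $\sigma^2\,\mathrm{polylog}(P/\alpha)/n$, whatever the law of the unrelated tasks.

## IV. Conclusion

We showed that a log-concave group of low-rank tasks can be located among arbitrary other tasks in time polynomial in the dimension and in the inverse of its frequency, at the price of a slightly larger subspace. For groups of at least polylogarithmic rank that differ in a fixed fraction of their dimensions, this gives exact recovery of the partition. It also gives a near-oracle learning bound for new tasks.

Our results do not cover source tasks that each have only about $r$ noisy examples on their own inputs, nor exact recovery at very small rank. It also remains open whether the factor $\alpha^{-9}$ in (6) and the exponents in the running time can be reduced to practical values.
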